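\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Distributed Rate-Distortion-Perception Tradeoff\\ with an Asymptotically Memoryless Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the separate encoding of correlated memoryless sources without shared randomness. Realism is measured by a transport divergence between the laws of the source and reconstruction sequences given the encoder outputs. With one encoder, it is known that nothing is lost by making the posterior of the source sequence asymptotically memoryless, so that a decoder drawing its symbols independently has vanishing perception loss. Under this requirement on the posterior, we give a single-letter characterization of the distributed rate-distortion-perception region at all distortion and perception levels. It holds for two encoders and every finite alphabet source, and for any number of encoders under a connectivity condition that covers all finite sources of full support. The rate constraints are those of Berger and Tung when the sources have no common part, and those of Wagner, Kelly and Altu\u{g} otherwise. For the same sources, we obtain the rate region of distributed coding with a posterior reference map under a transport criterion, and we settle the case of no excess sum rate in the classical problem, with no restriction on the codes. For nondegenerate Gaussian vector sources and any number of encoders, we find in closed form the rates at which a decoder that adds i.i.d.\ Gaussian noise can have vanishing perception loss. With two or more encoders, a memoryless posterior can cost rate, and the general unrestricted problem is not solved here.
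\end{abstract}

\section{Introduction}

In the rate-distortion-perception (RDP) framework of Blau and Michaeli~\cite{BM}, a lossy code is judged both by the distance between the source and its reconstruction and by a divergence between their distributions. Coding theorems for this framework appear in~\cite{TW,QCYX}, and \cite{CK} is a recent survey. Mentzer et al.~\cite{Mentzer} compare the two distributions after conditioning on the encoder output. Salehkalaibar, Chen, Khisti and Yu~\cite{SCKY} determined the RDP function for this conditional-distribution measure with one encoder and no shared randomness, and proposed network source coding as a further direction.

The optimal codes in~\cite{SCKY} have a particular form. Following the posterior reference map approach of Atif, Sohail and Pradhan~\cite{ASP}, the encoder makes the posterior of the source sequence nearly a product distribution. The decoder then produces a realistic output one symbol at a time. For a Gaussian source, it just adds i.i.d.\ noise to an estimate. This property is what makes realism easy to attain, since otherwise the decoder has to sample from a high-dimensional law with dependence across time. We ask which memoryless posteriors can be created by \emph{separate} encoders, and at what rates.

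This question belongs to distributed lossy source coding, where conclusive results are scarce. The basic inner bound is due to Berger~\cite{Berger} and Tung~\cite{Tung}. For two encoders, it is tight when one source is recovered losslessly~\cite{BY}, for scalar Gaussian sources under squared error~\cite{Oohama,WTV}, and under logarithmic loss~\cite{CW}. Recent work treats finite alphabet sources at low distortions~\cite{LowD} and regimes of the doubly symmetric binary source~\cite{DSBS}. In general the bound is not tight. Algebraic codes can beat it~\cite{KM,KP}. Wagner, Kelly and Altu\u{g}~\cite{WKA} enlarged it by letting the encoders quantize a common part of the sources in the same way, and Shirani and Pradhan~\cite{SP} enlarged it further. The general outer bound of Wagner and Anantharam~\cite{WA} meets these inner bounds in special cases.

We show that a memoryless posterior is exactly the property that singles out the regions of~\cite{Berger,Tung,WKA}. To our knowledge, no matching converse was previously available for these regions, under any operational criterion, that covers all pairs of finite sources, all distortion measures and all distortion levels. The finite alphabet results below concern \emph{admissible} sources (Definition~\ref{def:adm}). These include every source with two components and every source of full support.

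\begin{itemize}
\item We characterize the RDP region of codes whose posterior is asymptotically memoryless (Theorem~\ref{thm:main}). In particular, we find the rates and distortions at which memoryless decoders have vanishing perception loss (Corollary~\ref{cor:perfect}). The converse is a structure theorem that is uniform in the block-length (Theorem~\ref{thm:structure}). It implies that a code improving on the single-letter region by a fixed amount must leave a total correlation in the posterior that is linear in the block-length.

\item We characterize the rates of distributed coding with a given posterior reference map, under a transport criterion (Corollary~\ref{cor:reference}). For the classical problem, with arbitrary codes and no perception constraint, we determine all achievable rate tuples whose sum equals the centralized rate-distortion function (Corollary~\ref{cor:noexcess}). This is a counterpart of Ahlswede's theorem on multiple descriptions without excess rate~\cite{Ahlswede}.

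\item For nondegenerate Gaussian vector sources and any number of encoders, we determine the noise covariances and rates for which adding i.i.d.\ Gaussian noise at the decoder gives vanishing perception loss (Theorem~\ref{thm:gauss}).
\end{itemize}

Section~\ref{sec:form} sets up the model and the operational and informational regions. Sections~\ref{sec:finite} and~\ref{sec:gauss} state the results for finite alphabet and Gaussian sources, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

Notation: Logarithms are natural, and rates are in nats. We write $[a:b]=\{a,\ldots,b\}$. Subscripts refer to encoders and arguments refer to time. Thus $X_i(\cS)=(X_i(t))_{t\in\cS}$, $X_{>i}=(X_{i+1},\ldots,X_L)$, $X({>}j)=X([j+1:n])$ and $X({<}j)=X([1:j-1])$. Total variation distance, relative entropy, binary entropy and differential entropy are denoted by $\tv$, $D(\cdot\|\cdot)$, $H_b$ and $h$. The index $T$ is uniform on $[1:n]$ and independent of the source and the code. The relations $\succ$ and $\succeq$ refer to the semidefinite order.

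\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

Let $X(1),X(2),\ldots$ be independent copies of $X=(X_1,\ldots,X_L)\sim p_X$ on $\cX=\cX_1\times\cdots\times\cX_L$. The alphabet is finite except in Section~\ref{sec:gauss} and Appendix~\ref{app:gauss}. Encoder $i$ maps $X_i^n$ to a codeword $M_i$ of a prefix code, whose length in nats is $\ell(M_i)$ and has finite mean. The decoder maps $M=(M_1,\ldots,M_L)$ to $\hat X^n\in\cX^n$. Each terminal may use private randomness, so that
\begin{equation}
p_{X^nM\hat X^n}=p_X^n\Big(\prod_{i=1}^Lp_{M_i|X_i^n}\Big)p_{\hat X^n|M}.
\end{equation}
The decoder is \emph{memoryless} if $p_{\hat X^n|M}=\prod_tp_{\hat X(t)|M}$. Each factor may depend on $t$ and on all of $M$ in any way.

The distortion measure $\Delta:\cX\times\cX\to[0,\infty)$ is arbitrary, with maximum $\Delta_{\max}$. Let $c:\cX\times\cX\to[0,\infty)$ vanish exactly on the diagonal, and let $c_{\min}$ and $c_{\max}$ be its smallest and largest off-diagonal values. As in~\cite{SCKY}, put
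\begin{equation}
\phi(\mu,\nu)=\inf\sum_{t=1}^n\E[c(Y(t),Y'(t))],
\end{equation}
where the infimum is over couplings of $Y^n\sim\mu$ and $Y'^n\sim\nu$. The \emph{perception loss} of a code is $\frac1n\E[\phi(p_{X^n|M},p_{\hat X^n|M})]$. By \cite[Proposition~1]{SCKY}, $\phi$ is jointly convex and is at least the sum of its values on the $n$ pairs of marginals. For $n=1$ it is $c_{\max}$-Lipschitz in each argument with respect to $\tv$.

We write $\phi_H$ when $c$ is the Hamming cost. Marton's inequality~\cite{Marton} states that, if $\nu$ is a product distribution, then
\begin{equation}\label{eq:marton}
\tfrac1n\phi_H(\mu,\nu)\le\sqrt{D(\mu\|\nu)/(2n)}.
\end{equation}

The memory in the posterior is measured by the conditional total correlation
\begin{equation}
\TC=\sum_{t=1}^nH(X(t)|M)-H(X^n|M)=I(X^n;M)-\sum_{t=1}^nI(X(t);M),
\end{equation}
which depends only on the encoders. Define the concave increasing function
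\[
\psi(\zeta)=H_b(\min\{\zeta,\tfrac12\})+\zeta\log|\cX|.
\]

\begin{proposition}\label{prop:tc}
For any encoders, the following hold.
\begin{enumerate}
\item Some memoryless decoder has perception loss at most $c_{\max}\sqrt{\TC/(2n)}$.
\item If a memoryless decoder has perception loss at most $\epsilon$, then $\TC\le2n\psi(\epsilon/c_{\min})$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:tc}.
\end{IEEEproof}

Hence a sequence of encoders admits memoryless decoders with vanishing perception loss if and only if $\TC/n\to0$.

\subsection{Rate-Distortion-Perception Region}

\begin{definition}\label{def:op}
The tuple $(R_1,\ldots,R_L,D,P)$ is \emph{achievable with a memoryless posterior} if, for every $\epsilon>0$, there is a code of some length $n$ with
\begin{align}
\tfrac1n\E[\ell(M_i)]&\le R_i+\epsilon,\quad i\in[1:L],\label{eq:oR}\\
\E[\Delta(X(T),\hat X(T))]&\le D+\epsilon,\label{eq:oD}\\
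\tfrac1n\E[\phi(p_{X^n|M},p_{\hat X^n|M})]&\le P+\epsilon,\label{eq:oP}\\
\tfrac1n\TC&\le\epsilon.\label{eq:oT}
\end{align}
The set of such tuples is denoted by $\cR_{\mathrm{MP}}$.
\end{definition}

A pair of random variables is \emph{indecomposable} if every random variable that is almost surely a function of each of them is constant.

\begin{definition}\label{def:adm}
The source is \emph{admissible} if, for some numbering of the encoders, there is a random variable $X_0$ with alphabet $\cX_0$ such that
\begin{enumerate}
\item $X_0$ is almost surely a function of $X_i$, for each $i\in[1:L]$;
\item $(X_i,X_{>i})$ is indecomposable given $X_0=x_0$, for each $i<L$ and each $x_0$ of positive probability.
\end{enumerate}
\end{definition}

For $L=2$ every source is admissible, with $X_0$ the G\'acs--K\"orner common part~\cite{GK}. For any $L$, a source with $p_X>0$ is admissible with $X_0$ constant.

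A \emph{test channel} is a conditional law of a finite-valued $U=(U_0,U_1,\ldots,U_L)$ of the form
\begin{equation}\label{eq:test}
p_{U|X}=p_{U_0|X_0}\prod_{i=1}^Lp_{U_i|X_iU_0}.
\end{equation}
For $\cA,\cB\subseteq[1:L]$, set
\begin{equation}\label{eq:f}
g(\cB)=\begin{cases}I(X;U_0,U_\cB),&\cB\ne\emptyset,\\0,&\cB=\emptyset,\end{cases}
\qquad f(\cA)=I(X;U)-g(\cA^c).
\end{equation}
The informational region $\cR$ consists of the tuples for which some test channel and some $\hat X$ with $X\leftrightarrow U\leftrightarrow\hat X$ satisfy
\begin{align}
\sum_{i\in\cA}R_i&\ge f(\cA),\quad\cA\subseteq[1:L],\label{eq:iR}\\
\E[\Delta(X,\hat X)]&\le D,\label{eq:iD}\\
\E[\phi(p_{X|U},p_{\hat X|U})]&\le P.\label{eq:iP}
\end{align}
For $L=2$, the constraints \eqref{eq:iR} read
\[
R_1\ge I(X_1;U_1|U_0,U_2),\qquad R_2\ge I(X_2;U_2|U_0,U_1),\qquad R_1+R_2\ge I(X;U),
\]
which are those of~\cite{WKA}. If $X_0$ is constant, then $U_0$ is a time-sharing variable and \eqref{eq:iR} is the Berger--Tung system.

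\begin{proposition}\label{prop:card}
It suffices to consider test channels in which $U_i$ takes at most $|\cX_i|+2^L+1$ values, $i\in[0:L]$. Consequently, $\cR$ is closed.
\end{proposition}
\begin{IEEEproof}
The constraints involve $2^L+1$ numbers: the entropies $H(X|U_0,U_\cB)$ for $\cB\neq\emptyset$, and the left sides of \eqref{eq:iD} and \eqref{eq:iP}. Each is an average over $U_0$. Reweighting the values of $U_0$ while preserving $p_{X_0}$ and all laws given $U_0$ retains both $p_X$ and the form \eqref{eq:test}. Carath\'eodory's theorem gives the bound for $U_0$. Next, for each $u_0$ and each $i$ in turn, reweight the values of $U_i$ in the same way while preserving $p_{X_i|U_0=u_0}$. The entropies with $i\notin\cB$ do not change, and the other numbers are averages over $U_i$. Closedness follows from compactness and continuity.
\end{IEEEproof}

\section{Finite Alphabet Sources}\label{sec:finite}

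Our main result identifies the two regions.

\begin{theorem}\label{thm:main}
For every admissible finite alphabet source, and in particular for every such source with $L=2$,
\begin{equation}
\cR_{\mathrm{MP}}=\cR.
\end{equation}
Every point of this region is achievable with memoryless decoders.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}. A code that realizes a test channel at sum rate close to $I(X;U)$ has no rate left with which to create memory in the posterior. The converse follows from Theorem~\ref{thm:structure} below.
\end{IEEEproof}

\begin{remark}\label{rem:KM}
For $L=1$, the region $\cR$ is described by the RDP function of \cite[Theorem~1]{SCKY}, so \eqref{eq:oT} costs nothing. For $L=2$ it can cost an arbitrarily large factor in sum rate. Let $X_1$ be a uniform bit, let $X_1\oplus X_2$ be independent of $X_1$ and equal to $1$ with probability $q\in(0,\frac12)$, and let $\Delta(x,\hat x)=1\{x_1\oplus x_2\ne\hat x_1\oplus\hat x_2\}$. The K\"orner--Marton code~\cite{KM}, followed by sampling from $p_{X^n|M}$, has vanishing distortion and zero perception loss at sum rate $2H_b(q)$. Under \eqref{eq:test}, however, the support of each $p_{X|U=u}$ is a product set. When $D=0$, the function $x_1\oplus x_2$ is constant on this set, which must then be a single point. The least sum rate in $\cR$ is therefore $\log2+H_b(q)$.
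\end{remark}

The next theorem says that encoders with a nearly memoryless posterior behave like a test channel, whatever their construction and block-length. It involves no distortion measure.

\begin{theorem}\label{thm:structure}
Let $p_X$ be an admissible finite alphabet source. For every $\epsilon>0$ there is $\tau>0$, depending only on $p_X$ and $\epsilon$, with the following property. For any encoders of any length $n$ with $\TC\le n\tau$, there is a test channel such that
\begin{equation}\label{eq:sR}
\tfrac1nH(M_\cA)\ge f(\cA)-\epsilon,\quad\cA\subseteq[1:L],
\end{equation}
and such that $(T,M)$ can be coupled with $U$ so as to satisfy
\begin{equation}\label{eq:sP}
\E\big[\tv\big(p_{X(T)|TM}(\cdot|T,M),\,p_{X|U}(\cdot|U)\big)\big]\le\epsilon.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:structure}. The variable $U_i$ is a quantized posterior of one symbol of $X_i^n$, given $M_i$ and most of the other symbols. We reveal the source outside a small random set of times, chosen at a scale where revealing more changes little. Strong data processing then shows that the hidden symbols can correlate the $U_i$ only through $X_0$. That remaining correlation is absorbed into $U_0$.
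\end{IEEEproof}

\begin{remark}
The usual route to a factorization such as \eqref{eq:test} is to reveal, at all other times, a variable that makes the sources conditionally independent~\cite{WA}. For general sources this discloses too much. If $X_1=X_2$ is a uniform bit, such a variable determines the source. A single parity bit in $M$ then determines the remaining symbol, although $\TC=\log2$. Our proof therefore always keeps a positive fraction of the symbols completely hidden.

The proof borrows several known devices. Conditioning on further coordinates until dependence becomes small underlies wringing~\cite{Ahlswede} and pinning~\cite{Montanari}. Austin~\cite{Austin} exploits small total correlation by discarding a small fraction of the coordinates. Lemma~\ref{lem:erasure} is a form of the erasure comparison in~\cite{Sam,PWsdpi}.
\end{remark}

By Proposition~\ref{prop:tc}, the constraint \eqref{eq:oT} is automatic for memoryless decoders when $P=0$. This gives the following statement.

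\begin{corollary}\label{cor:perfect}
For an admissible finite alphabet source, codes with memoryless decoders can satisfy \eqref{eq:oR}--\eqref{eq:oP} with $P=0$ for every $\epsilon>0$ if and only if some test channel satisfies \eqref{eq:iR} and
\begin{equation}
\E\Big[\sum_{x,\hat x}p_{X|U}(x|U)\,p_{X|U}(\hat x|U)\,\Delta(x,\hat x)\Big]\le D.
\end{equation}
\end{corollary}

One may instead prescribe the generator, as in~\cite{ASP}. Let $\omega$ be a channel from a finite set $\mathcal Z$ to $\cX$. We say that $(R_1,\ldots,R_L)$ \emph{supports} the posterior reference map $\omega$ if, for every $\epsilon>0$, there are encoders satisfying \eqref{eq:oR} and a function $Z^n$ of $M$ with
\[
\tfrac1n\E\big[\phi\big(p_{X^n|M},\omega^n(\cdot|Z^n)\big)\big]\le\epsilon.
\]
This criterion is weaker than the total variation criterion of~\cite{ASP}, so the converse below also applies to the latter.

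\begin{corollary}\label{cor:reference}
For an admissible finite alphabet source, a rate tuple supports $\omega$ if and only if it satisfies \eqref{eq:iR} for a test channel with $p_{X|U}(\cdot|U)\in\{\omega(\cdot|z):z\in\mathcal Z\}$ almost surely.
\end{corollary}
\begin{IEEEproof}
Sufficiency is Lemma~\ref{lem:ach} in Appendix~\ref{app:main}. Conversely, the criterion implies $\E[\tv(p_{X(T)|TM},\omega(\cdot|Z(T)))]\le\epsilon/c_{\min}$. Proposition~\ref{prop:tc} and Theorem~\ref{thm:structure} then give test channels for which both the violation of \eqref{eq:iR} and $\E[\min_z\tv(p_{X|U},\omega(\cdot|z))]$ tend to zero. Apply the reduction of Proposition~\ref{prop:card} with this last quantity in place of the distortion, and pass to a convergent subsequence.
\end{IEEEproof}

The last corollary concerns the classical problem. Let $R_{\mathrm{cen}}(D)=\min\{I(X;\hat X):\E[\Delta(X,\hat X)]\le D\}$ be the rate-distortion function of a single encoder that observes all the sources.

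\begin{corollary}\label{cor:noexcess}
Consider an admissible finite alphabet source, a feasible distortion level $D$, and rates with $\sum_iR_i=R_{\mathrm{cen}}(D)$. Codes satisfying only \eqref{eq:oR} and \eqref{eq:oD} exist for every $\epsilon>0$ if and only if \eqref{eq:iR} and \eqref{eq:iD} hold for some test channel and some $p_{\hat X|U}$.
\end{corollary}
\begin{IEEEproof}
For such a code,
\[
R_{\mathrm{cen}}(D)+L\epsilon\ge\tfrac1nI(X^n;M)=I(X(T);T,M)+\tfrac1n\TC\ge R_{\mathrm{cen}}(D+\epsilon)+\tfrac1n\TC.
\]
Since $R_{\mathrm{cen}}$ is continuous, $\TC/n\to0$ as $\epsilon\to0$. Both directions now follow from Theorem~\ref{thm:main} with $P=c_{\max}$.
\end{IEEEproof}

\section{Gaussian Vector Sources}\label{sec:gauss}

Now let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, where $X_i\in\mathbb R^{d_i}$. Take $c(x,\hat x)=\|x-\hat x\|^2$, so that $\phi=W_2^2$. For $K\succ0$, a \emph{noise-adding decoder with covariance $K$} outputs $\hat X(t)=Z(t)+N(t)$. Here $Z^n$ is any function of $M$, and the $N(t)$ are i.i.d.\ $\mathcal N(0,K)$ and independent of $(X^n,M)$. The Gaussian solution of~\cite{SCKY} has this form.

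A rate tuple is \emph{$K$-achievable} if, for every $\epsilon>0$, some encoders and some such decoder satisfy \eqref{eq:oR} and have perception loss at most $\epsilon$. Block structure below refers to the sizes $d_1,\ldots,d_L$. For a block diagonal $\Lambda$, the matrix $\Lambda_\cB$ keeps the blocks indexed by $\cB$ and replaces the others by zero.

\begin{theorem}\label{thm:gauss}
Let $\Sigma\succ0$, $K\succ0$ and $\Lambda=K^{-1}-\Sigma^{-1}$. The tuple $(R_1,\ldots,R_L)$ is $K$-achievable if and only if $\Lambda$ is block diagonal, $\Lambda\succeq0$, and
\begin{equation}\label{eq:gR}
\sum_{i\in\cA}R_i\ge\frac12\log\frac{\det(\Sigma^{-1}+\Lambda)}{\det(\Sigma^{-1}+\Lambda_{\cA^c})},\quad\cA\subseteq[1:L].
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}. The converse uses a Gaussian observation that makes the sources conditionally independent, as in~\cite{WTV}, and a comparison with linear estimation, as in~\cite{WCW}. The additional step is that the perception constraint determines the limiting error covariance given such an observation exactly.
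\end{IEEEproof}

\begin{remark}
Under an optimal coupling, $X(T)-Z(T)$ is within mean square distance $\epsilon$ of an $\mathcal N(0,K)$ vector. The second moment matrix of $X(T)-\hat X(T)$ therefore tends to $2K$. So for any quadratic distortion measures, noise-adding decoders attain exactly the rates of Gaussian Berger--Tung test channels, with twice their distortions.
\end{remark}

\begin{remark}
For $L=1$, every $K$ with $0\prec K\preceq\Sigma$ is allowed, and optimizing over $K$ gives the reverse water-filling solution of~\cite{SCKY} at $P=0$. For $L\ge2$, the off-diagonal blocks of $K^{-1}$ must equal those of $\Sigma^{-1}$. Isotropic noise is thus infeasible at all finite rates unless the sources are independent.
\end{remark}

\section{Conclusion}\label{sec:concl}

For admissible finite alphabet sources, the Berger--Tung region, with a common layer when the sources have a common part, is exactly what separate encoders can achieve while keeping the posterior asymptotically memoryless. The Gaussian Berger--Tung rates play the same role for noise-adding decoders. Any gain beyond these regions forces a realistic decoder to be of a more complicated kind. Our proof does not cover three or more sources that fail to be admissible, such as two independent uniform bits together with their sum. We have also not determined how quickly the region grows when $\TC/n$ is allowed a fixed positive value. Once that value reaches $\log|\cX|$, the question is the unrestricted problem.

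\appendices

\section{Proof of Proposition~\ref{prop:tc}}\label{app:tc}

For part 1), use the decoder $\prod_tp_{X(t)|M}$. We have $\E[D(p_{X^n|M}\|\prod_tp_{X(t)|M})]=\TC$ and $\phi\le c_{\max}\phi_H$. The claim follows from \eqref{eq:marton} and Jensen's inequality.

For part 2), optimally couple $X^n$ with $Y^n\sim p_{\hat X^n|M}$ given $M$. Then $\Pr\{X(T)\ne Y(T)\}\le\zeta=\epsilon/c_{\min}$. By Fano's inequality and the concavity of $\psi$, both $\sum_tH(X(t)|Y(t))$ and $\sum_tH(Y(t)|X(t))$ are at most $n\psi(\zeta)$. Since the $Y(t)$ are independent given $M$,
\[
\sum_tH(X(t)|M)\le H(Y^n|M)+n\psi(\zeta)\le H(X^n|M)+2n\psi(\zeta).
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\underline{\textit{Achievability}}: We use the Berger--Tung theorem in the following form~\cite{Berger,Tung,HK}. Let $Y=(Y_1,\ldots,Y_L)$ be a finite memoryless source, and let $V$ be finite-valued with $p_{V|Y}=\prod_ip_{V_i|Y_i}$. Suppose that $\sum_{i\in\cA}R_i>I(Y;V_\cA|V_{\cA^c})$ for all nonempty $\cA$. Then there are deterministic fixed-length codes of these rates whose decoder outputs $\hat V^n$ such that the joint type of $(Y^n,\hat V^n)$ converges in probability to $p_{YV}$.

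\begin{lemma}\label{lem:ach}
Suppose that \eqref{eq:iR} holds for a test channel. For every $\epsilon>0$, there are encoders satisfying \eqref{eq:oR} and a function $\hat U^n$ of $M$, with entries in the support of $p_U$, such that
\begin{equation}\label{eq:ach}
\tv(p_{X(T)\hat U(T)},p_{XU})\le\epsilon,\qquad
\tfrac1n\E\big[\phi_H\big(p_{X^n|M},p^n_{X|U}(\cdot|\hat U^n)\big)\big]\le\epsilon.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function
\[
g(\cB)=I(X;U_0)1\{\cB\ne\emptyset\}+H(U_\cB|U_0)-\sum_{i\in\cB}H(U_i|X,U_0)
\]
is submodular, so $f$ is supermodular. The sets for which \eqref{eq:iR} is tight are therefore closed under union. Lower the rates until each encoder belongs to a tight set. We may then assume $\sum_iR_i=I(X;U)$.

By the covering lemma~\cite{EGK}, there are deterministic maps $X_0^k\mapsto U_0^k$ with $H(U_0^k)\le kI(X_0;U_0)+o(k)$ for which the time-averaged law of $(X_0(t),U_0(t))$ tends to $p_{X_0U_0}$. Generate each $U_i(t)$ independently through $p_{U_i|X_iU_0}$. The time-averaged law of $(X(t),U(t))$ then tends to $p_{XU}$.

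The variables $V_i=(U_0^k,U_i^k)$ are outputs of separate channels with inputs $X_i^k$. Moreover,
\[
I(X^k;U_\cA^k|U_0^k,U_{\cA^c}^k)\le\sum_{t=1}^k\big[H(U_\cA(t)|U_0(t),U_{\cA^c}(t))-H(U_\cA(t)|X(t),U_0(t))\big]\le kI(X;U_\cA|U_0,U_{\cA^c})+o(k).
\]
For $\cA\ne[1:L]$, the left side equals $I(X^k;V_\cA|V_{\cA^c})$. For $\cA=[1:L]$, it equals $I(X^k;V)-H(U_0^k)$. Hence $I(X^k;V_\cA|V_{\cA^c})\le kf(\cA)+o(k)$ for all $\cA$.

Apply the Berger--Tung theorem to the source $X^k$ and let $k$ grow. This gives a sequence of codes with rates tending to $(R_i)$ and with $p_{X(T)\hat U(T)}\to p_{XU}$. Entries of $\hat U^n$ outside the support of $p_U$ have vanishing frequency, and we replace them by a fixed point of the support.

For $\alpha\in(0,1)$, let $q_\alpha(x|u)=(1-\alpha)p_{X|U}(x|u)+\alpha/|\cX|$. Then
\[
\tfrac1n\E\big[D\big(p_{X^n|M}\|q_\alpha^n(\cdot|\hat U^n)\big)\big]=\E[-\log q_\alpha(X(T)|\hat U(T))]-\tfrac1nH(X^n|M).
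\]
The first term on the right has a limit of at most $H(X|U)-\log(1-\alpha)$. Also $\liminf\frac1nH(X^n|M)\ge H(X)-\sum_iR_i=H(X|U)$. By \eqref{eq:marton} and the triangle inequality, the second quantity in \eqref{eq:ach} has limit superior at most $\alpha+\sqrt{-\frac12\log(1-\alpha)}$. Let $\alpha\to0$.
\end{IEEEproof}

Given a point of $\cR$, take the encoders of Lemma~\ref{lem:ach}. Proposition~\ref{prop:tc} with the Hamming cost gives $\TC\le2n\psi(\epsilon)$. Let the decoder draw the $\hat X(t)$ independently from $p_{\hat X|U}(\cdot|\hat U(t))$. Its distortion is at most $D+\epsilon\Delta_{\max}$.

To bound the perception loss, condition on $M$. Couple $X^n$ with $Y^n\sim p^n_{X|U}(\cdot|\hat U^n)$ as in \eqref{eq:ach}, and couple $Y^n$ optimally, symbol by symbol, with a sample from the decoder. Since $c(x,\hat x)\le c(y,\hat x)+c_{\max}1\{x\ne y\}$, the perception loss is at most $P+2\epsilon c_{\max}$. Thus $\cR\subseteq\cR_{\mathrm{MP}}$.

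\underline{\textit{Converse}}: Fix a point of $\cR_{\mathrm{MP}}$ and $\epsilon>0$, and let $\tau$ be given by Theorem~\ref{thm:structure}. Choose a code satisfying Definition~\ref{def:op} with slack $\min\{\epsilon,\tau\}$. Put $\pi=p_{X(T)|TM}(\cdot|T,M)$ and $q=p_{\hat X(T)|TM}(\cdot|T,M)$. Since $X^n\leftrightarrow M\leftrightarrow\hat X^n$, and since $\phi$ dominates the sum over marginals,
\[
\E\Big[\sum_{x,\hat x}\pi(x)q(\hat x)\Delta(x,\hat x)\Big]\le D+\epsilon,\qquad\E[\phi(\pi,q)]\le P+\epsilon.
\]
Take the test channel and the coupling of Theorem~\ref{thm:structure}. By \eqref{eq:sP}, replacing $\pi$ with $p_{X|U}$ increases the two left sides by at most $\epsilon\Delta_{\max}$ and $\epsilon c_{\max}$. Next replace $q$ with $p_{\hat X|U}=\E[q|U]$. This leaves the first quantity unchanged and, by convexity, does not increase the second. Finally, $H(M_\cA)\le\sum_{i\in\cA}\E[\ell(M_i)]$, so \eqref{eq:sR} gives \eqref{eq:iR} up to $(L+1)\epsilon$. As $\cR$ is closed, letting $\epsilon\to0$ proves $\cR_{\mathrm{MP}}\subseteq\cR$.

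\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

The following lemma is the only place where indecomposability is used.

\begin{lemma}\label{lem:erasure}
For an admissible source there is $\rho\in(0,1)$ with the following property. Let $i\in[1:L]$, let $\cE$ be a finite set of times, and let $\Xi$ be independent of $X(\cE)$. Let $Y$ be finite-valued with $Y\leftrightarrow(X_i(\cE),\Xi)\leftrightarrow X(\cE)$. If $\cF$ contains each element of $\cE$ independently with probability $\rho$, then
\begin{equation}
H(Y|X_{>i}(\cE),X_0(\cE),\Xi)\ge\E_\cF\big[H(Y|X_i(\cF),X_0(\cE),\Xi)\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
The case $i=L$ is trivial. For an indecomposable finite pair $(A,B)$, there is $\rho<1$ such that $I(Y';B)\le\rho I(Y';A)$ whenever $Y'\leftrightarrow A\leftrightarrow B$~\cite{AG}. Choose one $\rho\in(0,1)$ that works for all the pairs in Definition~\ref{def:adm}.

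Fix $t\in\cE$, and let $\Omega$ be any function of $(\Xi,X(\cE\setminus\{t\}))$. Then $(Y,\Omega)\leftrightarrow X_i(t)\leftrightarrow X_{>i}(t)$, so
\[
I(Y,\Omega;X_{>i}(t)|X_0(t))\le\rho I(Y,\Omega;X_i(t)|X_0(t)).
\]
Since $\Omega$ is independent of $X(t)$, this is the same as
\[
H(Y|X_{>i}(t),X_0(t),\Omega)\ge(1-\rho)H(Y|X_0(t),\Omega)+\rho H(Y|X_i(t),X_0(t),\Omega).
\]
Apply this inequality to each $t\in\cE$ in turn.
\end{IEEEproof}

\subsection{Parameters and Symmetrization}

Let $b=\log|\cX|$ and fix $\kappa>0$. Partition the simplex of distributions on $\cX_i$ into finitely many cells, so small that entropy varies by at most $\kappa/L$ on the closed convex hull of each cell. Let $a$ be the sum over $i$ of the logarithms of the numbers of cells. Fix a positive integer $k$, and put
\[
r=\lceil2/(1-\rho)\rceil,\qquad N=k(2+kr^k),\qquad J=\lfloor b/\kappa\rfloor+1.
\]
We will choose $\kappa$, $k$ and $\tau$ in this order, independently of the code.

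Repeating the code independently on consecutive blocks does not change $\TC/n$, the numbers $H(M_\cA)/n$, or the law of $p_{X(T)|TM}(\cdot|T,M)$. We may therefore assume that $N^J$ divides $n$.

Let $\sigma$ be a uniformly random permutation of $[1:n]$, independent of everything else. From now on, $X(t)$ denotes the source symbol at time $\sigma(t)$, and \emph{all information quantities and posteriors are conditioned on $\sigma$}. Given $\sigma$, the source is still i.i.d.\ and the encoders are still separate. Because $\sigma$ is uniform, information quantities involving messages and source symbols are invariant under permutations of the time indices.

\subsection{Labels}

Define $\eta_i(j)=H(X_i(1)|M_i,X_i({>}j))$ for $j\in[1:n]$. Each $\eta_i$ is nondecreasing, and $0\le\sum_i\eta_i\le b$. By the pigeonhole principle, there is $w\in\{n/N,\ldots,n/N^J\}$ such that, with $m=Nw$,
\begin{equation}\label{eq:flat}
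\sum_{i=1}^L[\eta_i(m)-\eta_i(w)]\le\kappa.
\end{equation}
For $t\in[1:m]$, let the \emph{label} $V_i(t)$ be the cell containing the posterior of $X_i(t)$ given $(M_i,X_i({>}m))$. Write $V(t)=(V_1(t),\ldots,V_L(t))$. The law of $X_i(t)$ given its label lies in the closed convex hull of that cell, so
\begin{equation}\label{eq:label}
H(X_i(t)|V_i(t))\le\eta_i(m)+\kappa/L.
\end{equation}
Given $\sigma$, the labels of encoder $i$ are functions of $(M_i,X_i({>}m))$. Information quantities that also involve labels remain invariant under permutations of $[1:m]$.

Set $s=kw$, and define the nested blocks
\[
\cH=[1:w],\qquad\cS=[1:s],\qquad\cT=[1:2s].
\]

\subsection{Decoupling the Encoders}

For $j\in[0:m-2s]$, let
\[
\Psi(j)=\sum_{i=1}^LH\big(V_i(\cT)\,\big|\,X(\cT),X_0^n,X({>}2s+j)\big).
\]
This function is nondecreasing and takes values in $[0,2sa]$. Since $m-2s=ksr^k$, there is $v\in\{ksr,ksr^2,\ldots,ksr^k\}$ with $\Psi(v)-\Psi(v/r)\le2sa/k$. Put
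\[
\cE=[2s+1:2s+v],\qquad Q=\big(X_0(\cE),X({>}2s+v)\big),\qquad\beta_i=I\big(V_i(\cT);X_{>i}(\cE)\,\big|\,X(\cT),Q\big).
\]
Apply Lemma~\ref{lem:erasure} with $Y=V_i(\cT)$ and $\Xi=(X(\cT),X({>}2s+v))$. Enlarging $X_i(\cF)$ to $X(\cF)$ and using permutation invariance, we get
\[
\sum_i\beta_i\le\Psi(v)-\E[\Psi(v-|\cF|)].
\]
The variable $v-|\cF|$ is binomial with mean $(1-\rho)v\ge2v/r$. By Chebyshev's inequality, it is smaller than $v/r$ with probability at most $4/((1-\rho)v)\le2/k$. Hence
\begin{equation}\label{eq:beta}
\sum_{i=1}^L\beta_i\le6sa/k.
\end{equation}

\subsection{An Approximate Test Channel}

For $t\in\cT$, define the nonnegative number
\[
\theta(t)=\sum_iH\big(V_i(t)\,\big|\,V_i({<}t),X_i(\cT\setminus\cH),Q\big)-H\big(V(t)\,\big|\,V({<}t),X(\cT),Q\big).
\]
Then
\begin{align}
\sum_{t\in\cT}\theta(t)
&=\sum_iH(V_i(\cT)|X_i(\cT\setminus\cH),Q)-H(V(\cT)|X(\cT),Q)\nonumber\\
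&\stackrel{(a)}{\le}wb+\sum_iH(V_i(\cT)|X(\cT),Q)-H(V(\cT)|X(\cT),Q)\nonumber\\
&=wb+\sum_iI(V_i(\cT);V_{>i}(\cT)|X(\cT),Q)\nonumber\\
&\stackrel{(b)}{\le}wb+\sum_i\beta_i.
\end{align}
In ($a$), conditioning on $X_i(\cH)$ lowers the $i$th entropy by at most $w\log|\cX_i|$, and $V_i(\cT)\leftrightarrow(X_i(\cT),Q)\leftrightarrow X(\cT)$. In ($b$), the labels $V_{>i}$ are generated from $X_{>i}^n$ and independent private randomness, and $X_{>i}^n$ is determined by $(X_{>i}(\cE),X(\cT),Q)$.

By \eqref{eq:beta}, some $t^*\in[s+1:2s]$ has $\theta(t^*)\le(b+6a)/k$. Define
\begin{equation}\label{eq:U}
X=X(t^*),\qquad U_i=V_i(t^*)\ \ (i\ge1),\qquad U_0=\big(\sigma,\,V({<}t^*),\,X(\cT\setminus(\cH\cup\{t^*\})),\,Q\big).
\end{equation}
These variables are finite-valued, and $X\sim p_X$ is independent of $\sigma$. Comparing the conditioning in \eqref{eq:U} with that in $\theta(t^*)$ gives
\begin{equation}\label{eq:markov1}
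\sum_{i=1}^LH(U_i|X_i,U_0)-H(U_1,\ldots,U_L|X,U_0)\le\theta(t^*)\le(b+6a)/k.
\end{equation}

Next let $\Omega=(X(\cT\setminus\{t^*\}),X_0(t^*),Q)$. Given $\Omega$, the $v+1$ symbols $X(t)$ with $t\in\cE\cup\{t^*\}$ are independent. The numbers $I(X(t);V({<}t^*)|\Omega)$ for these $t$ therefore sum to at most $H(V({<}t^*))\le2sa$. By permutation invariance they are all equal. Since $X(t^*)$ is independent of $\Omega$ given $X_0(t^*)$,
\begin{equation}\label{eq:markov2}
I(X;U_0|X_0)\le I(X(t^*);V({<}t^*)|\Omega)\le\frac{2sa}{v+1}\le\frac{2a}k.
\end{equation}

Let $\mu$ be the law of $(X,U)$ in \eqref{eq:U}, and let
\[
\tilde\mu=p_X\,\mu_{U_0|X_0}\prod_i\mu_{U_i|X_iU_0},
\]
with the kernels defined arbitrarily on null events. Then $\tilde\mu$ comes from a test channel. The divergence $D(\mu\|\tilde\mu)$ is the sum of the left sides of \eqref{eq:markov1} and \eqref{eq:markov2}. By Pinsker's inequality,
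\begin{equation}\label{eq:delta}
\tv(\mu,\tilde\mu)\le\delta:=\sqrt{(b+8a)/(2k)}.
\end{equation}

\subsection{Comparing the Messages with the Labels}

We claim that, under $\mu$ and for every nonempty $\cB\subseteq[1:L]$,
\begin{equation}\label{eq:core}
\tfrac1nI(X^n;M_\cB)\le I(X;U_0,U_\cB)+\gamma,\qquad\gamma:=2\kappa+(2b+6a)/k.
\end{equation}
By permutation invariance, the terms $I(X(j);M_\cB|X({>}j))$ are nonincreasing in $j$. Put $\cB_i=\{i'\in\cB:i'>i\}$. Since the messages are independent given $X^n$,
\begin{align}
\tfrac snI(X^n;M_\cB)&\le I(X(\cS);M_\cB|X({>}s))\nonumber\\
&=\sum_{i\in\cB}I(X(\cS);M_i|X({>}s))-\sum_{i\in\cB}I(M_i;M_{\cB_i}|X({>}s)).\label{eq:split}
\end{align}
We bound the two sums separately. Let $\Gamma=(X(\cT\setminus\cS),Q)$. This variable is independent of $X(\cS)$, and $(\Gamma,X(\cE))$ is equivalent to $X({>}s)$.

For the first sum, the chain rule and the monotonicity of $\eta_i$ give
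\[
I(X(\cS);M_i|X({>}s))=I(X_i(\cS);M_i|X_i({>}s))=\sum_{j=1}^s[H(X_i)-\eta_i(j)]\le w\log|\cX_i|+s[H(X_i)-\eta_i(w)].
\]
On the other hand, \eqref{eq:label} gives
\[
I(X(\cS);V_i(\cS)|\Gamma)\ge\sum_{t\in\cS}I(X_i(t);V_i(t))\ge s[H(X_i)-\eta_i(m)-\kappa/L].
\]
Together with \eqref{eq:flat}, these bounds yield
\begin{equation}\label{eq:first}
\sum_{i\in\cB}I(X(\cS);M_i|X({>}s))\le\sum_{i\in\cB}I(X(\cS);V_i(\cS)|\Gamma)+wb+2\kappa s.
\end{equation}

For the second sum, write $Y=V_i(\cS)$ and $Y'=V_{\cB_i}(\cS)$. Then
\begin{align}
I(M_i;M_{\cB_i}|X({>}s))
&\stackrel{(c)}{\ge}I(Y;Y'|\Gamma,X(\cE))\nonumber\\
&\stackrel{(d)}{\ge}I(Y;Y'|\Gamma,X_{>i}(\cE))\nonumber\\
&\ge I(Y;Y'|\Gamma)-I(Y;X_{>i}(\cE)|\Gamma)\nonumber\\
&\stackrel{(e)}{\ge}I(Y;Y'|\Gamma)-\beta_i.\label{eq:second}
\end{align}
Step ($c$) holds because, given $X({>}s)$, the labels are functions of the corresponding messages. Step ($d$) holds because $Y'\leftrightarrow(\Gamma,X_{>i}(\cE))\leftrightarrow X(\cE)$. For ($e$), note that $X(\cS)$ is independent of $(\Gamma,X(\cE))$, so
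\[
I(Y;X_{>i}(\cE)|\Gamma)\le I(V_i(\cT),X(\cS);X_{>i}(\cE)|\Gamma)=\beta_i.
\]

Subadditivity of entropy given $(X(\cS),\Gamma)$ shows that
\[
\sum_{i\in\cB}\big[I(X(\cS);V_i(\cS)|\Gamma)-I(V_i(\cS);V_{\cB_i}(\cS)|\Gamma)\big]\le I(X(\cS);V_\cB(\cS)|\Gamma).
\]
Substituting \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:beta} into \eqref{eq:split}, we obtain
\begin{equation}\label{eq:block}
\tfrac snI(X^n;M_\cB)\le I(X(\cS);V_\cB(\cS)|\Gamma)+wb+2\kappa s+6sa/k.
\end{equation}
Now expand
\[
I(X(\cS);V_\cB(\cS)|\Gamma)=\sum_{t=1}^sI\big(X(t);V_\cB(\cS),X([t+1:s]),\Gamma\big).
\]
Each term with $t\le w$ is at most $b$. Each term with $w<t\le s$ is at most
\[
I\big(X(t);\,V_\cB(t),\,V([1:t^*]\setminus\{t\}),\,X(\cT\setminus(\cH\cup\{t\})),\,Q\big).
\]
Exchanging $t$ and $t^*$ shows that this equals $I(X;U_0,U_\cB)$. Hence $I(X(\cS);V_\cB(\cS)|\Gamma)\le wb+sI(X;U_0,U_\cB)$. Dividing \eqref{eq:block} by $s=kw$ proves \eqref{eq:core}.

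\subsection{Using the Memoryless Posterior}

So far the code has been arbitrary. Suppose now that $\TC\le n\tau$, and put $\lambda=N^J\tau$. The function $\eta(j)=H(X(1)|M,X({>}j))$ is nondecreasing, and
\[
\TC=\sum_{j=1}^n[\eta(n)-\eta(j)]\ge w[\eta(n)-\eta(w+1)].
\]
Given $\sigma$, the variable $U$ in \eqref{eq:U} is a function of $M$ and of the source symbols outside $\cH\cup\{t^*\}$. Since $n/w\le N^J$,
\begin{equation}\label{eq:UgivenM}
I(X;U|M)\le\eta(n)-\eta(w+1)\le\lambda.
\end{equation}
We also have $I(X;M)\le\frac1nI(X^n;M)$. Combining this with \eqref{eq:UgivenM}, and with \eqref{eq:core} for $\cB=[1:L]$, gives
\begin{align}
I(X;U)&\le\tfrac1nI(X^n;M)+\lambda,\label{eq:upper}\\
I(X;M|U)&=I(X;M)+I(X;U|M)-I(X;U)\le\gamma+\lambda.\label{eq:MgivenU}
\end{align}
Let $f_\mu$ denote the expression \eqref{eq:f} evaluated under $\mu$. By \eqref{eq:core} and \eqref{eq:upper},
\begin{equation}\label{eq:ratemu}
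\tfrac1nH(M_\cA)\ge\tfrac1nI(X^n;M)-\tfrac1nI(X^n;M_{\cA^c})\ge f_\mu(\cA)-\gamma-\lambda.
\end{equation}
Compare the posteriors given $M$ and given $U$ with the posterior given both. By \eqref{eq:UgivenM}, \eqref{eq:MgivenU} and Pinsker's inequality,
\begin{equation}\label{eq:postmu}
\E[\tv(p_{X|M},\mu_{X|U})]\le\sqrt{\lambda/2}+\sqrt{(\gamma+\lambda)/2}.
\end{equation}
With $T=\sigma(t^*)$, the first posterior here is the one in \eqref{eq:sP}.

It remains to pass from $\mu$ to $\tilde\mu$. Let $Y=(U_0,U_\cB)$ under $\mu$, and let $\tilde Y$ be the same variable under $\tilde\mu$. By \eqref{eq:delta} and the triangle inequality,
\[
\sum_y\mu_Y(y)\,\tv(\mu_{X|Y=y},\tilde\mu_{X|Y=y})\le2\delta.
\]
Under a maximal coupling of $Y$ and $\tilde Y$, the two posteriors are therefore within expected total variation distance $3\delta$. Fano's inequality gives $|H(\pi)-H(\pi')|\le\psi(\tv(\pi,\pi'))$ for laws on $\cX$. Hence the two values of $H(X|U_0,U_\cB)$ differ by at most $\psi(3\delta)$, regardless of the alphabet of $U_0$.

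By \eqref{eq:ratemu} and \eqref{eq:postmu}, the test channel $\tilde\mu$ satisfies \eqref{eq:sR} and \eqref{eq:sP} with respective errors
\[
\gamma+\lambda+2\psi(3\delta)\qquad\text{and}\qquad\sqrt{\lambda/2}+\sqrt{(\gamma+\lambda)/2}+3\delta.
\]
Choose $\kappa$ small, which fixes $a$ and $J$. Then choose $k$ large, which makes $\gamma$ and $\delta$ small and fixes $N$. Finally choose $\tau$ so that $\lambda=N^J\tau$ is small. Both errors are then at most $\epsilon$, and the theorem is proved.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\underline{\textit{Achievability}}: Let $U_i=\Lambda_i^{1/2}X_i+G_i$, where $\Lambda_i$ is the $i$th block of $\Lambda$ and the $G_i$ are independent standard Gaussian vectors. The covariance of $X$ given $U$ is $K$, and $I(X;U_\cA|U_{\cA^c})$ is the right side of \eqref{eq:gR}. As in Lemma~\ref{lem:ach}, we may assume $\sum_iR_i=\frac12\log(\det\Sigma/\det K)$.

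For every $\epsilon>0$, Gaussian Berger--Tung coding~\cite{Berger,Tung,WC} gives encoders of rates at most $R_i+\epsilon$ and an estimate $Z^n$ with
\[
\E\big[(X(T)-Z(T))^{\mathsf T}K^{-1}(X(T)-Z(T))\big]\le d+\epsilon,\qquad d=\textstyle\sum_id_i.
\]
Add i.i.d.\ $\mathcal N(0,K)$ noise to $Z^n$. Since $h(X^n|M)\ge nh(X)-H(M)$,
\[
\tfrac1n\E[D(p_{X^n|M}\|p_{\hat X^n|M})]\le-\tfrac1nh(X^n|M)+\tfrac12\log\det(2\pi K)+\tfrac12(d+\epsilon)\le(L+\tfrac12)\epsilon.
\]
Talagrand's inequality~\cite{Talagrand} states that $W_2^2(\mu,\nu)\le2\|K\|D(\mu\|\nu)$ for a Gaussian $\nu$ with covariance $I_n\otimes K$, where $\|K\|$ is the operator norm. The perception loss is thus at most $(2L+1)\|K\|\epsilon$.

\underline{\textit{Converse}}: Take a sequence of codes whose slack $\epsilon$ tends to zero. All limits below are along this sequence unless stated otherwise. For $\Theta\succeq0$, let $Y_\Theta(t)=\Theta^{1/2}X(t)+G(t)$ with independent standard Gaussian noise. For $\cB\subseteq[1:L]$, define
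\[
F_\cB(\Theta)=\frac1nI(X^n;Y_\Theta^n|M_\cB),\qquad C_\cB(\Theta)=\frac1n\sum_{t=1}^n\E\big[\operatorname{Cov}(X(t)|Y_\Theta^n,M_\cB)\big].
\]
We omit the subscript when $\cB=[1:L]$. The posteriors have densities, so $C_\cB(\Theta)\succ0$.

For $\Theta,\Xi\succeq0$, observing $Y_{\Theta+\Xi}$ is statistically equivalent to observing $Y_\Theta$ and $Y_\Xi$ with independent noises. Two facts follow:
\begin{align}
F_\cB(\Theta+\Xi)-F_\cB(\Theta)&=\frac12\int_0^1\tr\big(\Xi\,C_\cB(\Theta+u\Xi)\big)\,du,\label{eq:immse}\\
C_\cB(\Theta+\Xi)&\preceq\big(C_\cB(\Theta)^{-1}+\Xi\big)^{-1}.\label{eq:lmmse}
\end{align}
The first is the vector I-MMSE identity~\cite{GSV}, applied given $(Y_\Theta^n,M_\cB)$. For the second, let $\bar X(t)=\E[X(t)|Y_\Theta^n,M_\cB]$ and correct it by a linear function of $Y_\Xi(t)-\Xi^{1/2}\bar X(t)$. The best matrix common to all $t$ gives the average error covariance on the right side.

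We first determine the limits of $F$ and $C$. By \cite[Propositions~1 and~2]{PWcont}, there is an absolute constant $c_0$ such that
\[
|h(\xi+G)-h(\xi'+G)|\le c_0\big(j+\E\|\xi\|^2+\E\|\xi'\|^2\big)^{1/2}W_2(p_\xi,p_{\xi'})
\]
for square-integrable $\xi,\xi'\in\mathbb R^j$ and an independent standard Gaussian $G$. Apply this given $M$ to $(\Theta^{1/2}X(t))_t$ and $(\Theta^{1/2}\hat X(t))_t$, and average using the Cauchy--Schwarz inequality. The perception constraint ensures that $\E\|\hat X^n\|^2=O(n)$. We obtain
\begin{equation}\label{eq:Flim}
F(\Theta)\to\tfrac12\log\det(I+K\Theta),\qquad\Theta\succeq0.
\end{equation}
For $\Theta\succ0$, $\Xi\succeq0$ and small $u>0$, \eqref{eq:immse} and the monotonicity of $C$ imply
\[
\frac{F(\Theta+u\Xi)-F(\Theta)}u\le\frac12\tr(\Xi\,C(\Theta))\le\frac{F(\Theta)-F(\Theta-u\Xi)}u.
\]
Use \eqref{eq:Flim}, and then let $u\to0$. Since positive semidefinite matrices span the symmetric matrices,
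\begin{equation}\label{eq:Clim}
C(\Theta)\to(K^{-1}+\Theta)^{-1},\qquad\Theta\succ0.
\end{equation}

Now take $\Theta=\alpha I-\Sigma^{-1}$, with $\alpha$ so large that $\Theta\succ0$. Given $Y_\Theta^n$, the source is Gaussian with covariance $\alpha^{-1}I$. The pairs $(X_i^n,M_i)$, $i\in[1:L]$, are therefore independent given $Y_\Theta^n$. Hence $C(\Theta)$ is block diagonal and $C(\Theta)\preceq\alpha^{-1}I$. By \eqref{eq:Clim} its limit is $(\alpha I+\Lambda)^{-1}$, so $\Lambda$ is block diagonal and $\Lambda\succeq0$.

The same independence shows that $C_\cB(\Theta)$ is block diagonal. Its $i$th block agrees with that of $C(\Theta)$ if $i\in\cB$, and equals $\alpha^{-1}I$ otherwise. Thus $C_\cB(\Theta)^{-1}\to\alpha I+\Lambda_\cB$. By \eqref{eq:lmmse},
\[
0\prec C_\cB(u\Theta)^{-1}\preceq C_\cB(\Theta)^{-1}-(1-u)\Theta,\qquad u\in[0,1].
\]
Inverting and integrating with \eqref{eq:immse} gives
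\[
F_\cB(\Theta)\ge\frac12\log\frac{\det C_\cB(\Theta)^{-1}}{\det(C_\cB(\Theta)^{-1}-\Theta)}\to\frac12\log\frac{\det(\alpha I+\Lambda_\cB)}{\det(\Sigma^{-1}+\Lambda_\cB)}.
\]
For $\cB=[1:L]$, \eqref{eq:Flim} shows that the last expression is exactly the limit of $F(\Theta)$. Since
\[
\tfrac1nH(M_\cA)\ge\tfrac1nI(Y_\Theta^n;M_\cA|M_{\cA^c})=F_{\cA^c}(\Theta)-F(\Theta),
\]
we conclude that
\[
\sum_{i\in\cA}R_i\ge\frac12\log\frac{\det(\Sigma^{-1}+\Lambda)}{\det(\Sigma^{-1}+\Lambda_{\cA^c})}+\frac12\log\frac{\det(\alpha I+\Lambda_{\cA^c})}{\det(\alpha I+\Lambda)}.
\]
Letting $\alpha\to\infty$ proves \eqref{eq:gR}.

\end{document}
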